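# A Short Proof of the Optimality Conditions for Automatic Feature Grouping

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fast solvers for the OSCAR sparse model compute a proximal step by merging groups of features. They rest on a theorem of Zhong and Kwok, which characterizes the solution by its ordering, its group values, and the coherence of its groups. We give a short proof of this characterization. Take two vectors that satisfy the conditions and a coordinate where the first exceeds the second by the most. Around that coordinate, a single interval ends a group of the first vector and begins a group of the second, and this shows that the excess is not positive. No multipliers, cumulative sums, induction, or results on isotonic regression are needed, and zero coefficients require no separate treatment. We also show that the printed statement, read literally, lacks one condition on the group of zeros. The theorem proved here supplies exactly that condition. Correctness of the merging algorithm follows.**

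***Index Terms*—Feature grouping, isotonic regression, maximum principle, proximal step, sorted $\ell_1$-norm.**

## I. Introduction

Correlated features are common in high-dimensional regression, and a model is easier to interpret when such features share a coefficient. The octagonal shrinkage and clustering algorithm for regression (OSCAR) [1] produces these ties through its regularizer. Zhong and Kwok [2] made it practical by showing that its proximal step can be solved with one sort and a sequence of merges.

Their main result [2, Th. 1] states that three properties of the groups are necessary and sufficient for optimality. The difficult part is to show that two different vectors cannot both have these properties. Their proof starts at the *first* coordinate where the vectors differ. The two groups there can overlap in several ways, so the argument needs two auxiliary lemmas, a chain of averages, and several case distinctions. Later treatments are shorter. They use the Karush–Kuhn–Tucker (KKT) conditions [3] or appeal to the theory of isotonic regression [4].

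In this paper, we start instead at a coordinate where the difference is *largest*. Only one kind of overlap is then possible, and uniqueness follows from two inequalities on the same interval. This step does not involve the objective function, or even the fact that group values come from averages.

Section II recalls the problem and the existing proofs. Section III states the theorem and its consequences. Section IV gives two examples and compares the proofs, and Section V concludes. The arguments are collected in the Appendix, where Parts A–C form the complete proof of the main theorem.

## II. Related Work

### A. The Proximal Step of OSCAR [2]

Let $a_1\ge\cdots\ge a_d\ge0$ and $w_1\ge\cdots\ge w_d\ge0$. After signs are removed and the input is sorted, the proximal step reads

$$\min_{\mathbf z\ge\mathbf 0}\ (\mathbf z-\mathbf a)^T\mathbf z+\sum_{i=1}^d w_i z_{[i]} \tag{1}$$

where $z_{[i]}$ is the $i$th largest entry of $\mathbf z$. OSCAR has $w_i=(2/L)(\lambda_1+\lambda_2(d-i))$, with regularization parameters $\lambda_1,\lambda_2\ge 0$ and Lipschitz constant $L>0$. We do not need this special form. The theorem of [2] concerns the ordered problem [2, eq. (13)]

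$$\min_{\mathbf z\in\mathcal K}\ F(\mathbf z)\equiv\sum_{i=1}^d (z_i^2-2b_iz_i) \tag{2}$$

where $b_i=(a_i-w_i)/2$ and $\mathcal K=\{\mathbf z: z_1\ge\cdots\ge z_d\ge0\}$.

An *interval* is a nonempty set $I=\{s,\dots,t\}$ of consecutive indices. Its *heads* are the sets $\{s,\dots,u\}$ and its *tails* are the sets $\{u,\dots,t\}$, for $s\le u\le t$. Thus $I$ is both a head and a tail of itself. A *split* $(H,T)$ is a partition of $I$ into a head $H$ and a tail $T$. Put

$$v(I)=\frac1{|I|}\sum_{i\in I}b_i,\qquad m(I)=\max\{v(I),0\}.$$

An interval is *coherent* if $v(H)\le v(T)$ for each of its splits. A *group* of $\mathbf z$ is a maximal interval on which $\mathbf z$ is constant. The properties in [2, Props. 2–4] are the following.

- **(P1)** $\mathbf z\in\mathcal K$, and $z_i=z_j$ whenever $a_i=a_j$.
- **(P2)** On each group $G$, the value of $\mathbf z$ is $m(G)$.
- **(P3°)** Each group $G$ with $v(G)\ge0$ is coherent.

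Theorem 1 of [2] asserts that they characterize the solution of (2).

### B. Proofs Through Convex Optimization

Problem (2) is an isotonic regression with a sign constraint, and group merging is the pool-adjacent-violators algorithm [5], [6]. Bogdan *et al.* [3, Sec. 2] justify merging through the KKT conditions. Zeng and Figueiredo [4] give a very brief derivation by quoting two results: the correctness of that algorithm, and a theorem of Németh and Németh [7] that the sign constraint can be imposed afterward by clipping. For isotonic regression itself, Jordan *et al.* [8] write the loss as an integral over thresholds and optimize each level set.

### C. Conditions on Heads and Tails

Optimality conditions on heads and tails are well known, as is the perturbation that shows their necessity. The closest works are those of Mösching and Dümbgen [9, Sec. 4.1] and Gagneux *et al.* [10, Th. IV.1]. The former treat convex losses and obtain sufficiency by repeatedly modifying a competing vector. The latter characterize local minimizers for sorted nonconvex penalties. Their inequality (20) has the form of (3) below, and they show that merging preserves it.

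Our contribution is the proof of uniqueness, whose two ingredients are also classical. Examining a point of largest difference is the usual way to apply a discrete maximum principle [11]. Intersecting an upper level set with a lower level set underlies the min–max formula of isotonic regression [5]. We know of no earlier proof of this theorem that combines them.

## III. Optimality Conditions for the Proximal Step

### A. Characterization of the Optimal Solution

We use two elementary facts about an interval $I$.

- **(F1)** If the entries in $I$ share a value $c\ge0$, they contribute $|I|(c^2-2v(I)c)$ to $F$. This strictly decreases as $c$ moves toward $m(I)$.
- **(F2)** For a split $(H,T)$ of $I$, the number $v(I)$ is an average of $v(H)$ and $v(T)$ with positive weights. Hence $m(I)$ lies between $m(H)$ and $m(T)$.

*Definition 1:* A vector $\mathbf z\in\mathcal K$ is *balanced* if, for each of its groups, with value $c$,

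$$m(H)\le c\le m(T)\quad\text{for all heads $H$ and tails $T$ of the group.} \tag{3}$$

Informally, no head gains by moving up, and no tail gains by moving down.

*Proposition 1:* Every solution of (2) is balanced.

*Proposition 2:* At most one vector is balanced.

These propositions give the main theorem, in which coherence is expressed through the values $m$ that already appear in (P2).

- **(P3)** $m(H)\le m(T)$ for every split $(H,T)$ of every group.

*Theorem 1:* Problem (2) has exactly one solution. A vector $\mathbf z$ is this solution if and only if it satisfies (P1), (P2), and (P3). For the "if" direction, (P1) can be weakened to $\mathbf z\in\mathcal K$.

The next proposition is not used in the proof of Theorem 1. It identifies the difference between (P3) and (P3°).

*Proposition 3:* For a group $G$ with $v(G)\ge0$, the condition in (P3) is equivalent to coherence. For a group with $v(G)<0$, it is equivalent to

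$$v(H)\le0\quad\text{for every head $H$ of $G$.} \tag{4}$$

*Remark 1:* Under (P2), only the group of zeros can have $v(G)<0$. Theorem 1 therefore contains the whole necessity statement of [2]. It also shows that a vector satisfying (P1), (P2), and (P3°) is optimal exactly when it has no group of negative mean that violates (4). Thus the printed sufficiency statement is proved in every case where it is true. Section IV-A shows that (4) cannot be omitted.

### B. Algorithm

Algorithm 1 is the merging procedure of [2], with the order of the merges left free. Its *blocks* are formed before clipping, so several blocks may make up the group of zeros.

> **Algorithm 1** Group Merging
>
> 1. Start with the blocks $\{1\},\dots,\{d\}$.
> 2. While some block $A$ and the next block $B$ satisfy $v(A)\le v(B)$, replace them by $A\cup B$.
> 3. Output the vector that equals $m(B)$ on each block $B$.

*Proposition 4* ([2, Prop. 5]): If the blocks $A$ and $B$ in Step 2 are coherent, so is $A\cup B$.

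One may also read the theorem of [2] as a statement about blocks before clipping. That version needs no correction, and it follows from Theorem 1.

*Corollary 1:* A vector $\mathbf z$ solves (2) if and only if $\{1,\dots,d\}$ can be partitioned into consecutive coherent intervals $B_1,\dots,B_k$ such that $v(B_1)>\cdots>v(B_k)$ and $\mathbf z$ equals $m(B_j)$ on each $B_j$. Algorithm 1 returns this solution after at most $d-1$ merges.

*Corollary 2:* The solution of (2) is also the unique solution of (1).

## IV. Examples and Comparison

### A. The Group of Zeros

Take $d=2$, $L=2$, $\lambda_1=3$, and $\lambda_2=1$, so that $\mathbf w=(4,3)$.

1) Let $\mathbf a=(6,0)$, so $\mathbf b=(1,-3/2)$. The vector $\mathbf 0$ has one group, with $v=-1/4$. It satisfies (P1) and (P2), and (P3°) is vacuous. Yet $F(1,0)=-1<F(\mathbf 0)$. Hence the printed conditions are not sufficient.

2) Let $\mathbf a=(2,0)$, so $\mathbf b=(-1,-3/2)$. Now $\mathbf 0$ is optimal, but its group is not coherent. Hence requiring every group to be coherent would destroy necessity.

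The discrepancy enters in [2, Appendix E], where all groups are treated as coherent. By Corollary 1, the algorithm of [2] is unaffected.

### B. Comparison With the KKT Proof

The shortest self-contained alternative that we know uses the multipliers $\mu_k=\sum_{i\le k}(z_i-b_i)$, as in the KKT system of [3]. It reaches (3) in three steps.

1) A perturbation, or the KKT theorem, shows that a solution has $\mu_k\ge0$ and $\mu_k(z_k-z_{k+1})=0$ for all $k$, where $z_{d+1}=0$.

2) Expanding $F(\mathbf y)-F(\mathbf z)$ and summing by parts shows that these conditions are sufficient.

3) The conditions on cumulative sums are converted into conditions on single groups, and back. The group of zeros is a separate case, because $\mu_d$ need not vanish.

Proposition 1 is a perturbation as in the first step, but it gives (3) directly. The other two steps are replaced by the existence of a minimizer and by Proposition 2. The proof of that proposition consists only of comparisons, and it is valid when $m$ is an arbitrary real function on intervals. The KKT proof is itself short, so the saving over it lies in removing the auxiliary variables, the algebraic identity, and the special case at zero.

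## V. Conclusion

The optimality conditions for the OSCAR proximal step follow from two observations. A minimizer cannot be improved by raising a head or lowering a tail, and two vectors with this property must agree, as their largest difference shows. The argument covers all nonincreasing nonnegative weights. Expressing coherence through the clipped group values makes the characterization exact and lets the group of zeros be handled like any other.

## Appendix

### A. Proof of Proposition 1

Consider a group of a solution, with value $c$. If a head $H$ has $m(H)>c$, raise all entries of $H$ by the same small amount. The vector stays in $\mathcal K$, because the entry before the group, if any, exceeds $c$. If a tail $T$ has $m(T)<c$, lower all entries of $T$ by the same small amount. The vector stays in $\mathcal K$, because $c>m(T)\ge0$ and the entry after the group, if any, is below $c$. By (F1), either move would decrease $F$. ∎

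### B. Proof of Proposition 2

Let $\mathbf x$ and $\mathbf y$ be balanced, and choose $i$ to maximize $x_i-y_i$. Let $s$ be the first index of the group of $\mathbf y$ containing $i$, and let $t$ be the last index of the group of $\mathbf x$ containing $i$. Both vectors are nonincreasing, so every $j\in I=\{s,\dots,t\}$ satisfies

$$x_j\ge x_t=x_i,\qquad y_j\le y_s=y_i.$$

By the choice of $i$, both inequalities are equalities. Hence $I$ is a tail of the group of $\mathbf x$ and a head of the group of $\mathbf y$, and (3) gives

$$x_i\le m(I)\le y_i.$$

The largest entry of $\mathbf x-\mathbf y$ is therefore nonpositive, so $\mathbf x\le\mathbf y$. By symmetry, $\mathbf x=\mathbf y$. ∎

### C. Proof of Theorem 1

Since $F(\mathbf z)=\|\mathbf z-\mathbf b\|^2-\|\mathbf b\|^2$ and $\mathcal K$ is closed and nonempty, a solution exists. By Propositions 1 and 2, it is unique and is the only balanced vector.

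A vector in $\mathcal K$ is balanced exactly when it satisfies (P2) and (P3). Indeed, (3) gives (P3) at once, and gives (P2) on taking $H=T=G$. Conversely, (P3) and (F2) give $m(H)\le m(G)\le m(T)$ for all heads and tails of a group $G$, which is (3) by (P2).

It remains to check that the solution respects ties. If $z_k>z_{k+1}$, then $\{k\}$ is a tail of one group and $\{k+1\}$ is a head of the next, so

$$\max\{b_k,0\}\ge z_k>z_{k+1}\ge\max\{b_{k+1},0\}.$$

Thus $b_k>b_{k+1}$, that is, $a_k-a_{k+1}>w_k-w_{k+1}\ge0$. So $\mathbf z$ drops only where $\mathbf a$ drops, which proves (P1). ∎

### D. Proof of Proposition 3

Suppose $v(G)\ge0$. Coherence implies the condition in (P3), because clipping preserves order. If instead some split has $v(H)>v(T)$, then $v(H)>v(G)\ge0$ by (F2), and so $m(H)>m(T)$.

Suppose $v(G)<0$. Under (4), every split has $m(H)=0\le m(T)$. If instead some head has $v(H)>0$, then $H\ne G$, and the remaining tail has $v(T)<0$ by (F2). Again $m(H)>m(T)$. ∎

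### E. Proof of Proposition 4

By (F2), every head $H$ and tail $T$ of a coherent interval $I$ satisfy

$$v(H)\le v(I)\le v(T). \tag{5}$$

Let $G=A\cup B$, so that $v(A)\le v(G)\le v(B)$. Every split $(H,T)$ of $G$ has $H\subseteq A$ or $T\subseteq B$. By (5), it then has $v(H)\le v(G)$ or $v(G)\le v(T)$. Either inequality gives $v(H)\le v(T)$ by (F2). ∎

### F. Proof of Corollary 1

Let $\mathbf z$ come from such a partition, so $\mathbf z\in\mathcal K$. A group with positive value is a single coherent block, and hence satisfies (P2) and (P3). The group of zeros, if present, is the union of the blocks with $v(B_j)\le0$. Each of its heads is a disjoint union of heads of these blocks, and so has $m=0$ by (5). This group therefore also satisfies (P2) and (P3). By Theorem 1, $\mathbf z$ is the solution.

Algorithm 1 starts with $d$ coherent blocks. Each merge reduces their number by one and preserves coherence, by Proposition 4. At termination, the block means are strictly decreasing. Its output thus has the stated form and is optimal. Since the solution is unique, this also proves the "only if" direction. ∎

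### G. Proof of Corollary 2

We use the standard exchange argument [2], [3]. Sort any $\mathbf z\ge\mathbf 0$ by repeatedly swapping adjacent entries with $z_k<z_{k+1}$. Each swap lowers the objective of (1) by $(a_k-a_{k+1})(z_{k+1}-z_k)\ge0$. On $\mathcal K$, that objective equals $F$. Hence the solution $\mathbf z^*$ of (2) solves (1).

If $\mathbf z$ also solves (1), the sorting ends at $\mathbf z^*$ and no swap changes the objective. A last swap would then have $a_k=a_{k+1}$ and $z_k^*>z_{k+1}^*$, contrary to (P1). So there are no swaps, and $\mathbf z=\mathbf z^*$. ∎
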